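# Inhibited pairwise maximum-entropy models under common input: accuracy, ergodicity, and a square-root law for the number of inhibitory neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise maximum-entropy models of positively correlated neurons tend to become bimodal, and their Glauber dynamics practically non-ergodic. Rostami, Porta Mana and Helias proposed to correct this with one inhibitory threshold neuron. We study how many such neurons are needed as the population size $N$ grows at fixed correlation.

We consider inhomogeneous neurons that are independent given one bounded common input, with smooth tuning curves and a population rate that increases with the input. With $K$ suitably connected inhibitory neurons, the exactly fitted model converges to the true distribution whenever $K/\sqrt N\to\infty$. With $N^{1/2+\gamma}$ of them, for any fixed $\gamma>0$, its Glauber dynamics mixes in polynomial time from every initial state. The mixing result also covers weak covariances of any fixed rank with positive average.

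For sparse firing and increasing tuning curves, we prove a matching lower bound over all inhibitory circuits: the least attainable Kullback–Leibler divergence is of order $N^2/K^4$ for $\sqrt N\le K\le N^{0.55}$, and of order $N$ for bounded $K$. For homogeneous data and uniform inhibitory weights, the best mixing time is $\exp[\Theta(N/K^2)]$ up to a polynomial factor.

## Author summary

A model that reproduces the correlations of many neurons often predicts long episodes of high activity that are never recorded. One added inhibitory neuron can suppress these episodes in a small population. For a class of populations driven by a shared input, we show that a fixed number of inhibitory neurons leaves a large error as the population grows. Inhibition still succeeds if their number grows slightly faster than the square root of the population size.

## 1 Introduction

A statistical model of population activity should agree with what has been measured, predict sensibly what has not, and be possible to sample. The pairwise maximum-entropy model reproduces firing rates and pair correlations by construction, and it predicts well for small groups of neurons [2]. This success need not extend to large groups [3].

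Rostami, Porta Mana and Helias [1] described a concrete failure. With positive average correlation, the fitted model acquires a second mode at high activity. Its Glauber dynamics becomes bistable, and Boltzmann learning becomes unreliable. They proposed adding a neuron that inhibits the population whenever the summed activity exceeds a threshold. The stationary distribution of this network is still a minimum-relative-entropy distribution, and the remedy worked for their 159 recorded neurons. This leaves a basic question. Can inhibition repair the fitted model for large, inhomogeneous populations, and how much of it is needed?

Other work has clarified the difficulty. In homogeneous populations, broad activity distributions require interactions beyond pairs [4, 5, 6]. Di Carlo et al. [7] and Carcamo and Lynn [8] find that models constraining the variance of collective variables are driven to a first-order transition. Existing remedies constrain the whole distribution of the summed activity [9] or of another projection [7], or the dependence of each neuron on the summed activity [10]. To our knowledge, these works neither bound the size of an inhibitory circuit nor prove rapid mixing of a fully inhomogeneous pairwise fit.

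We answer the question for populations with one smooth, bounded common input. The relevant number of inhibitory neurons is $\sqrt N$, for the following reason. The log-probability of the population rate contains an entropy term of size $N$, which must be cancelled across the whole range of observed rates. Threshold neurons contribute a piecewise linear term, and $K$ pieces leave an error $N/K^2$.

Three further steps are needed for inhomogeneous populations. The circuit must handle different tuning curves with nonnegative weights only. Refitting the $N(N+1)/2$ multipliers must create no metastable state, however improbable. And the lower bound on the error must exclude every other wiring.

Section 2 defines the models, shows what goes wrong with few inhibitory neurons, and states the positive result. Section 3 discusses its scope. All proofs are in Section 4.

## 2 Results

### 2.1 Preliminaries: inhibited models, Glauber dynamics, common input

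#### 2.1.1 Inhibited pairwise models

The activity in one time bin is $s\in\{0,1\}^N$. An overbar denotes a population average, so $\bar s=N^{-1}\sum_i s_i$, and $S=N\bar s$.

A *circuit* of $K$ inhibitory neurons consists of weights $w_1,\dots,w_K\in[0,\infty)^N$ and thresholds $\theta_1,\dots,\theta_K$. Its *inhibited models* are

$$
P_{\mu,\Lambda}(s)\propto\exp\Big[\sum_i\mu_is_i+\sum_{i<j}\Lambda_{ij}s_is_j-\sum_{k=1}^K(w_k\cdot s-\theta_k)_+\Big].\tag{1}
$$

The circuit is *uniform* if every $w_k$ has equal entries. The bare pairwise model has $K=0$. The model of [1] has a uniform circuit with $K=1$.

Let $P$ be a strictly positive distribution. The *fitted model* $P_*$ is the unique model (1) with the same expectations of all $s_i$ and $s_is_j$ as $P$. It is the minimum-relative-entropy distribution for these constraints and the prior $\exp[-\sum_k(w_k\cdot s-\theta_k)_+]$. It also minimizes $\mathrm{KL}(P\|P_{\mu,\Lambda})$ over $(\mu,\Lambda)$.

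#### 2.1.2 Glauber dynamics

At each step, a uniformly chosen neuron $i$ is resampled from its conditional distribution under (1). Inhibitory neuron $k$ contributes $-w_{ki}$ to its input when above threshold and nothing when below. It contributes an intermediate amount when $s_i$ itself decides the crossing.

The *mixing time* $t_{\rm mix}$ is the number of steps needed to come within $1/4$ of stationarity in total variation, from the worst initial state.

#### 2.1.3 Populations with common input

A *common-input population* has distribution

$$
P(s)=\int_0^1\nu(z)\prod_ip_i(z)^{s_i}\,[1-p_i(z)]^{1-s_i}\,dz,\tag{2}
$$

where $\nu$ is a probability density. We assume, with constants $\delta>0$ and $M_0,M_1,\dots$ independent of $N$, that

$$
\delta\le p_i\le1-\delta,\qquad \bar p\,'\ge\delta,\qquad |p_i^{(k)}|+|(\log\nu)^{(k)}|\le M_k\quad(k\ge0).\tag{3}
$$

The tuning curves $p_i$ may all differ, and need not be individually monotone. The average correlation stays bounded away from zero as $N$ grows.

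Throughout, $c$ and $C$ are positive constants that depend only on the fixed parameters of a statement, never on $N$ or $K$. All statements are for $N$ sufficiently large in terms of those parameters.

### 2.2 The problem: a few inhibitory neurons are not enough

In the homogeneous ("reduced") setting of [1], bistability returns once the multipliers are fitted.

**Theorem 1.** *Fix $m,\rho\in(0,1)$. Let all means equal $m$ and all Pearson correlations equal $\rho$.*

*(a) For every uniform circuit of $K$ neurons there is a level $S_0$ such that*

$$
P_*(S<S_0)\ge c,\qquad P_*(S>S_0)\ge c,\qquad P_*(S=S_0)\le Ce^{-cN/(K+1)^2}.
$$

*Consequently $t_{\rm mix}\ge c\,e^{cN/(K+1)^2}$.*

*(b) For every $K$, some uniform circuit of at most $K$ neurons gives a fitted model with $t_{\rm mix}\le N^Ce^{CN/(K+1)^2}$.*

For uniform circuits, order $\sqrt{N/\log N}$ neurons are therefore necessary and sufficient for polynomial mixing. A single neuron gives exponentially slow mixing, whatever its threshold and strength.

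The next theorem allows inhomogeneous populations and arbitrary nonnegative weights.

**Theorem 2.** *Let $P$ be a common-input population that also satisfies $p_i\le\frac12-\delta$ and $p_i'\ge\delta$ for all $i$. Let $P'$ be any inhibited model with at most $K$ neurons.*

*(a) If $\sqrt N\le K\le N^{0.55}$, then $\mathrm{KL}(P\|P')\ge cN^2/K^4$. In particular, the divergence is bounded away from zero whenever $K=O(\sqrt N)$.*

*(b) For every $K$, $\mathrm{KL}(P\|P')\ge cN/(K+1)^3-C\log N$.*

### 2.3 Eliminating the problem: the square-root law

**Theorem 3.** *Let $P$ be a common-input population. For every $K\ge0$ there is a circuit of at most $K$ neurons, with $\sum_kw_{ki}\le C$ for every $i$, that has the following properties.*

*(a) The fitted model satisfies*

$$
\mathrm{KL}(P\|P_*)\le C\min\Big\{\frac N{(K+1)^2},\frac{N^2}{(K+1)^4}\Big\}+CN^{-0.3}.
$$

*(b) Fix $\gamma>0$ and suppose $K\ge N^{1/2+\gamma}$. Then the Glauber dynamics of $P_*$ has $t_{\rm mix}\le N^C$. If the vector of target moments is perturbed by at most $1/N$ in Euclidean norm, the fit still exists and obeys the same mixing bound.*

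*(c) For $K$ as in (b), start Boltzmann learning of the moments of $P$ at the multipliers constructed in Lemma 3. With probability at least $1-e^{-N}$, it reaches moment error $\epsilon$ in $\mathrm{poly}(N,1/\epsilon)$ Glauber steps.*

For the populations of Theorem 2 the two bounds meet:

$$
\inf_{\text{circuits of }K\text{ neurons}}\mathrm{KL}(P\|P_*)\asymp\frac{N^2}{K^4}\qquad(\sqrt N\le K\le N^{0.55}).
$$

For these populations, the divergence can be made to vanish if and only if $K/\sqrt N\to\infty$.

The ergodicity result is not limited to covariances with one collective mode.

**Corollary 4.** *Fix $r,\delta,\gamma$. Suppose the data have means $m_i$ and covariances $u_i\cdot u_j$ for $i\ne j$, where $u_i\in\mathbb R^r$,*

$$
|\bar u|\ge\delta,\qquad\sqrt{2r+1}\,|u_i|\le\min(m_i,1-m_i)-\delta .
$$

*Then there is a circuit of at most $\lceil N^{1/2+\gamma}\rceil$ neurons, depending only on these data, whose fitted model has $t_{\rm mix}\le N^C$. Under that model, $\bar s$ is asymptotically uniform on the interval with endpoints $\bar m\pm\sqrt3|\bar u|$.*

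*Proof.* Rotate $\mathbb R^r$ so that $\bar u$ lies on the first positive axis. Put $\phi_1(z)=\sqrt3(2z-1)$ and $\phi_k(z)=\sqrt2\cos(2\pi(k-1)z)$ for $2\le k\le r$. These functions are orthonormal and centred on $[0,1]$, and $|\phi|^2\le2r+1$.

The population with $\nu=1$ and $p_i=m_i+u_i\cdot\phi$ satisfies (3) and has the given moments. Apply Theorem 3 and Pinsker's inequality. ∎

## 3 Discussion

### 3.1 Summary

For the populations considered here, the mechanism proposed in [1] works at large sizes, provided the circuit grows with the population. The inhibitory neurons can remain a vanishing fraction of all neurons, and each recorded neuron receives bounded total inhibition. The resulting model matches every pair correlation exactly, can be sampled in polynomial time, and approaches the true distribution in total variation.

### 3.2 Scope of the inhibited model

The results are asymptotic and do not conflict with the simulations at $N=159$ in [1]. The exponent in the mixing bound depends on the constants in (3), and we have not optimized it.

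The circuit of Theorem 3 uses the tuning curves and the input density, which contain more information than pair correlations. In Corollary 4 it uses pairwise data alone. There the model is an ergodic surrogate, with no claim to reproduce unmeasured correlations. Unbounded inputs and general residual correlations are not covered.

### 3.3 The wider picture

Accuracy and ergodicity are different requirements. Our lower bound on the error holds for every inhibitory wiring, whereas our lower bound on the mixing time concerns uniform circuits. We do not know whether a much smaller non-uniform circuit can give a rapidly mixing fit that stays far from the true distribution.

## 4 Materials and Methods

### 4.1 Conventions and a Laplace estimate

For $q\in[0,1]^N$, let $Q_q$ be the product distribution with means $q$ and $\mathrm{Ent}(q)$ its entropy. Write $Q_z=Q_{p(z)}$. Pinsker's inequality gives

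$$
\mathrm E_P|\log(P/P')|\le \mathrm{KL}(P\|P')+\sqrt{2\,\mathrm{KL}(P\|P')}.\tag{4}
$$

Reparametrize the input by $\bar p$. It then ranges over an interval $I\subset[\delta,1-\delta]$ of length at least $\delta$, and $\bar p(z)=z$. All assumptions persist with new constants.

Extend the functions $p_i(z)-z$ and $\log\nu$ beyond $I$ by a fixed linear smooth extension operator. This preserves $\bar p(z)=z$. Let $I'$ and $I''$ be the $d_1$- and $2d_1$-neighbourhoods of $I$, with the constant $d_1$ so small that $p_i\in[\delta/2,1-\delta/2]$ on $I''$. There put

$$
D_i=p_i(1-p_i),\quad\eta_i=\log\frac{p_i}{1-p_i},\quad F=\overline{D\eta'^2},\quad G=\frac1F,\quad\beta=\log\nu+\tfrac12\log\frac{2\pi G}N .
$$

Since $\overline{D\eta'}=\bar p\,'=1$, Cauchy–Schwarz gives $c\le G\le\frac14$. Extend $\eta_i$, $G\ge0$ and $\beta+\frac12\log N$ to bounded functions on $\mathbb R$ with uniformly bounded derivatives, and define $p_i$ through $\eta_i$. Set

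$$
\ell(z;q)=\sum_i\big[q_i\log p_i(z)+(1-q_i)\log(1-p_i(z))\big],\qquad g(z;q)=\overline{(q-p(z))\,\eta'(z)} .
$$

Let $L=N^{0.01}$. Call $s$ *typical for $z$* if

$$
\Big|\sum_i(s_i-p_i(z))\,\eta_i^{(k)}(y)\Big|\le L\sqrt N\qquad(y\in[0,1],\ k=1,2).
$$

Suppose $z\in I'$, $|q-p(z)|_\infty\le N^{-1/2}$ and $s\sim Q_q$. Apply Hoeffding's inequality to $\bar s$, and to these sums on a grid of $y$ of mesh $1/N$. It shows that, outside probability $e^{-cL^2}$, we have $|\bar s-z|\le L/\sqrt N$ and $s$ is typical for both $z$ and $\bar s$.

**Lemma 1.** *Let $s$ be typical for $z\in I'$. For every interval $J\subset I''$ containing $z\pm L^2/\sqrt N$,*

$$
\log\int_J\nu(y)Q_y(s)\,dy=\ell(z;s)+\tfrac N2G(z)\,g(z;s)^2+\beta(z)+O(N^{-0.4}).
$$

*Proof.* With $t=y-z$,

$$
\ell(y;s)-\ell(z;s)=\sum_i(s_i-p_i(z))(\eta_i(y)-\eta_i(z))-\mathrm{KL}(Q_z\|Q_y).
$$

Since $\mathrm{KL}(Q_z\|Q_y)\ge2|p(z)-p(y)|^2\ge2Nt^2$, this is at most $L\sqrt N|t|-2Nt^2$. The range $|t|>L^2/\sqrt N$ is therefore negligible.

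On the remaining range the expression equals $Ngt-NFt^2/2+O(L^6/\sqrt N)$, where $|g|\le L/\sqrt N$. Integrating the Gaussian proves the claim. ∎

### 4.2 A smooth intermediate model

We shall use the following test vector twice. For $z\in I''$ and a number $g$, put $\lambda_i=(\eta_i'(z)-1)Gg$. Then

$$
\overline{D\lambda^2}=G^2g^2(F-2+\bar D)\le(1-G)Gg^2 .
$$

Hence, for any given $C$, there is a constant $a>0$ such that

$$
\sum_i(1+C|\lambda_i|)D_i\lambda_i^2\le(1-c)NGg^2\qquad(|g|\le a).\tag{5}
$$

Fix $a$ small enough for both uses below, and put $A=\sup G/(2a^2)$. For $q\in[0,1]^N$ write $x=\bar q$, $g=g(x;q)$ and $d=\operatorname{dist}(x,I)$. Define

$$
H(q)=\ell(x;q)+N\big(\tfrac12G(x)g^2-Ag^4\big)+\beta(x)-W,\qquad W=BNd^3,\tag{6}
$$

where the constant $B\ge1$ is chosen large, after all the others.

The first term has the form of the population-coupling model of [10]. The $g^2$ term accounts for the information about the input that $\bar s$ misses. The $g^4$ term and the wall $W$ prevent spurious states.

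**Lemma 2.** *The distribution $P_H\propto e^H$ on $\{0,1\}^N$ satisfies $\mathrm{KL}(P\|P_H)\le CN^{-0.3}$.*

*Proof.* Call $s$ *good* if $x\in I'$ and $s$ is typical for $x$. For good $s$ the quartic term is $O(L^4/N)$, so Lemma 1 gives

$$
e^{H+W}=(1+O(N^{-0.4}))\int_J\nu(y)Q_y(s)\,dy.\tag{7}
$$

Taking $J=I''$ yields $\log P-H\le W+O(N^{-0.4})$ on good states. The other states have $P$-probability at most $e^{-cL^2}$, and $\log P-H\le CN$ on them. Also $\mathrm E_PW=O(N^{-1/2})$. Thus $\mathrm E_P(\log P-H)\le CN^{-0.4}$.

It remains to show that $\sum_se^{H(s)}\le1+CN^{-0.3}$. Three kinds of states are easy to handle.

- Good states with $d\le N^{-0.3}$ contribute at most $1+CN^{-0.3}$. This follows from (7), with $J$ the $2N^{-0.3}$-neighbourhood of $I$.
- The other good states contribute at most $Ce^{-N^{0.1}}$, by (7).
- States with $x\notin I'$ contribute at most $e^{-N}$ if $B$ is large.

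For the remaining states, fix one of the at most $N+1$ values $x\in I'$. We have

$$
e^{H(s)}\le CQ_x(s)\exp[N(Gg^2/2-Ag^4)].
$$

When $|g|>a$ the exponent is nonpositive, so these atypical states contribute at most $Ce^{-cL^2}$.

Divide $[-a,a]$ into $O(N)$ cells of length at most $1/N$. For a cell containing $g_0$, form $\lambda$ with $z=x$ and $g_0$. Since $\sum_i(s_i-p_i(x))=0$, states in this cell satisfy $\lambda\cdot(s-p(x))=NGg_0^2+O(1)$. The logarithm of $\mathrm E_{Q_x}e^{\lambda\cdot(s-p(x))}$ is at most half the left side of (5). By Chernoff's bound, the cell has $Q_x$-probability at most $Ce^{-(1+c)NGg_0^2/2}$.

Its atypical states therefore contribute at most

$$
Ce^{NGg_0^2/2}\min\{e^{-(1+c)NGg_0^2/2},\,e^{-cL^2}\}\le Ce^{-c'L^2}.
$$

Summing over the cells and over $x$ finishes the proof. ∎

### 4.3 Construction of the inhibitory circuit

The construction differentiates a ridge function with respect to its weights, a classical device in approximation by neural networks [11]. Here it also keeps the weights nonnegative.

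**Lemma 3.** *For every $K$ there are a circuit of at most $K$ neurons, with $\sum_kw_{ki}\le C$, and a quadratic polynomial $\Pi$ such that*

$$
\Big|H(s)-\Pi(s)+\sum_k(w_k\cdot s-\theta_k)_+\Big|\le\frac{CN}{(K+1)^2}\qquad\text{for all }s.
$$

*If all tuning curves coincide, the circuit is uniform.*

*Proof.* The function $(H+W+\frac12\log N)/N$ is a sum of boundedly many terms $\phi(x)\big(\overline{q\,b(x)}\big)^k$ with $k\le4$. Here $\phi$ and the $b_i$ have uniformly bounded derivatives of every order.

Extend the $b_i$ from $[0,1]$ to smooth periodic functions and expand them in Fourier series. By polarization, a product of $k$ linear forms is a fixed linear combination of $k$th powers of their signed averages. We obtain

$$
\frac{H+W+\frac12\log N}N=\sum_{j\ge1}T_j^{k_j}\phi_j(x),\qquad T_j=\overline{b_jq},\quad|b_j|_\infty\le1,\quad k_j\le4,
$$

where the vectors $b_j$ no longer depend on $x$. Every $C^m[0,2]$ norm of $\phi_j$ decays faster than any power of $j$, uniformly in $N$.

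Expand a $k_j$-fold antiderivative of $\phi_j$ in the Chebyshev polynomials $\mathcal C_n$ of $[0,2]$. The coefficients decay faster than any power of $j$ and $n$. For each resulting term,

$$
T^k\mathcal C_n^{(k)}(x)=\partial_\tau^k\,\mathcal C_n(x+\tau T)\big|_{\tau=0}=\sum_{l=0}^n\alpha_{l}\,\mathcal C_n(x+\tau_lT).
$$

The last equality is Lagrange interpolation in $\tau$ at the Chebyshev nodes $\tau_l\in[-1,1]$. The Lagrange basis polynomials are bounded by 2, so Markov's inequality gives $|\alpha_l|\le2(n+1)^8$. The linear form $x+\tau_lT$ has weights $(1+\tau_lb_i)/N\ge0$.

Including the wall as one more term, we have an absolutely convergent expansion

$$
H=\text{const}+N\sum_m\psi_m(\overline{\omega_mq}),\qquad\omega_m\in[0,2]^N,
$$

in which $A_m=\sup_{[0,2]}|\psi_m''|$ satisfies $\sum_mA_m^{1/3}\le C_1$ for a constant $C_1$.

The function $A_mt^2/2-\psi_m(t)$ is convex, with second derivative at most $2A_m$. Interpolate it linearly on $[0,2]$ using $K_m=\lfloor KA_m^{1/3}/C_1\rfloor$ equally spaced interior knots. The interpolant is an affine function plus $K_m$ nonnegative multiples of hinges $(t-\theta)_+$, whose coefficients sum to at most $4A_m$. Its error is at most

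$$
A_m/(K_m+1)^2\le CA_m^{1/3}/(K+1)^2 .
$$

Sum over $m$, noting that $\sum_mK_m\le K$ and $\sum_mA_m\le C$. If the tuning curves coincide, every $b_j$, and hence every $\omega_m$, has equal entries. ∎

**Proof of Theorem 3(a).** Let $P_0\propto e^{H+h}$ be the inhibited model supplied by Lemma 3, so that $|h|\le t:=CN/(K+1)^2$. Then

$$
\mathrm{KL}(P\|P_0)=\mathrm{KL}(P\|P_H)+\log\mathrm E_{P_H}e^h-\mathrm E_Ph .
$$

The last two terms together are at most $2t$. By Hoeffding's lemma they are also at most $t^2/2+2t\|P-P_H\|_{\rm TV}$. Lemma 2 and Pinsker's inequality give the stated bound for $P_0$. Fitting can only decrease the divergence. ∎

### 4.4 Refitting creates no barriers

Any other model with the same circuit equals $P_0e^f$ for a multilinear quadratic polynomial $f$. Write $\Lambda_f$ for its Hessian. In this subsection and the next, assume

$$
\mathrm E_P|f|\le\varepsilon_0:=CN^{-\gamma},\tag{8}
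$$

and put $\varepsilon=N^{-\gamma/2}$.

**Lemma 4.** *Let $f_0(z)=f(p(z))$ and $f_1(z)=\nabla f(p(z))$.*

1. *The Frobenius norm of $\Lambda_f$ is at most $\varepsilon$, and $|\nabla f|\le\varepsilon\sqrt N$ on $[0,1]^N$.*
2. *On $I$, the functions $f_0,f_1$ and their first two derivatives have norm at most $\varepsilon$.*
3. *On $I''$, $|f_0'''|\le\varepsilon N$ and $|f_1''|\le\varepsilon\sqrt N$.*

*Proof.* Under $Q_z$, with $e=s-p(z)$, the decomposition $f=f_0+f_1\cdot e+\frac12e^\top\Lambda_fe$ is orthogonal. For polynomials of degree two in independent bits with means in $[\delta,1-\delta]$, the $L^2$ norm is at most $C$ times the $L^1$ norm [15, ch. 10]. Since $\nu\ge c$,

$$
\|\Lambda_f\|_{\rm F}+\int_I(|f_0|+|f_1|)\,dz\le C\varepsilon_0 .
$$

It follows that $|\nabla f|\le C\varepsilon_0\sqrt N$ on the cube. By the chain rule, $|f_0^{(k)}|\le C_k\varepsilon_0N$ and $|f_1^{(k)}|\le C_k\varepsilon_0\sqrt N$ for $k\ge1$. This proves 1 and 3.

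For 2, take an interval in $I$ of length $h=N^{-1/k}$ containing $z$. On it, either function is within $C_k\varepsilon_0$ of its Taylor polynomial at $z$ of degree $k-1$. That polynomial therefore has mean norm at most $C_k\varepsilon_0/h$.

By equivalence of norms on polynomials of fixed degree, its value and first two derivatives at $z$ are at most $C_k\varepsilon_0h^{-3}$. For $f_1$, apply this to each unit linear functional. Now choose $k\ge3$ with $3/k<\gamma/2$. ∎

Define the mean-field functional $\mathcal F=H+f+\mathrm{Ent}$ on $[0,1]^N$.

**Lemma 5.** *Fix $z_*\in I$. Every $q\in[0,1]^N$ is joined to $p(z_*)$ by a path on which $\mathcal F\ge\mathcal F(q)-C$.*

*Proof.* The term $\beta$ has bounded oscillation, so we omit it. Then $\mathcal F=O(1)$ on the curve $p(I)$.

Let $z$ be the point of $I$ nearest to $x=\bar q$, and let $y=q-p(z)$. A dot denotes the derivative at $q$ in direction $y$. It suffices to prove

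$$
\dot{\mathcal F}\le C\varepsilon\qquad\text{for all }q\in(0,1)^N.\tag{9}
$$

Indeed, $z$ stays the same along the segment $p(z)+ty$, so (9) gives $d\mathcal F/dt\le C\varepsilon/t$. For $t\le1/N$ this derivative is $O(N)$. Moving from $q$ to $p(z)$ therefore loses at most $C\varepsilon\log N+C=O(1)$. We then follow the curve to $p(z_*)$.

*Case $d\le d_0$, where $d_0\le d_1$ is a small constant.* Put $e=q-p(x)$ and $\Delta=x-z$, so that $\bar e=0$ and $|\Delta|=d$. Then

$$
y=e+\Delta p'(x)+r,\qquad|r|_\infty\le Cd^2,\qquad\dot x=\Delta,\qquad\dot e=e+r .
$$

Let $R_i=\log\frac{q_i}{1-q_i}-\eta_i(x)$ and $Y=\sum_ie_iR_i$. We have $e_iR_i\ge4e_i^2$. We also have $|R_i-e_i/D_i|\le Ce_iR_i$, by Taylor's theorem for $|e_i|\le\delta/4$ and directly otherwise. Hence the derivative of $\ell(x;q)+\mathrm{Ent}(q)$ is

$$
-\sum_i(e_i+r_i)R_i-\Delta\sum_ip_i'(R_i-e_i/D_i)=-Y+O\big(dY+d^2\sqrt N|e|\big).
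$$

Next, $|g|\le C|e|/\sqrt N$ and $\dot g=g+O(d^2+d|e|/\sqrt N)$. The derivative of the second term of (6) is thus $N(Gg^2-4Ag^4)$, with an error of the same form. We claim that

$$
N(Gg^2-4Ag^4)\le(1-c)Y.\tag{10}
$$

For $|g|\ge a$ the left side is nonpositive. For $|g|\le a$, take $\lambda$ as in (5), at the point $x$. Then

$$
2\lambda_ie_i\le e_iR_i+(1+C|\lambda_i|)D_i\lambda_i^2 .
$$

If $|e_i|\ge|\lambda_i|/2$, this follows from $e_iR_i\ge4e_i^2$. Otherwise it follows from $e_iR_i\ge e_i^2/[(1+C|\lambda_i|)D_i]$. Since $\lambda\cdot e=NGg^2$, summing and using (5) gives $Y\ge(1+c)NGg^2$. This proves (10).

For the perturbation we have

$$
\dot f=\Delta f_0'(x)+\Delta\,e\cdot f_1'(x)+(e+r)\cdot(f_1(x)+\Lambda_fe).
$$

Lemma 4 and Taylor expansion at $z$ give

$$
|f_0'(x)|\le C\varepsilon(1+Nd^2),\quad|f_1'(x)|\le C\varepsilon(1+\sqrt Nd),\quad|f_1(x)|\le C\varepsilon(1+\sqrt Nd^2).
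$$

Thus $\dot f\le C\varepsilon(1+Nd^3+Y)$.

Finally, $\dot W=3BNd^3\ge3Nd^3$ and $d^2\sqrt N|e|\le\sqrt d\,(Nd^3+Y)$. Altogether,

$$
\dot{\mathcal F}\le-cY-3Nd^3+C(\sqrt d+\varepsilon)(Y+Nd^3)+C\varepsilon .
$$

This gives (9) for a small $d_0$ that does not depend on $B$.

*Case $d>d_0$.* By concavity, the derivative of $\mathrm{Ent}$ is at most $-\sum_iy_i\eta_i(z)\le CN$. The derivative of $H+W+f$ is $O(N)$, independently of $B$. Since $\dot W\ge3BNd_0^3$, a large $B$ gives (9). ∎

### 4.5 From the absence of barriers to rapid mixing

For functions on $\{0,1\}^N$, let $\partial_i$ denote the difference between the values at $s_i=1$ and $s_i=0$. For a distribution $Q$, put

$$
\mathcal E_Q(\varphi)=\sum_i\mathrm E_Q\mathrm{Var}_Q(\varphi\mid s_{-i}).
$$

The first part of the next lemma follows the integrated Bakry–Émery argument with a two-spin estimate, used for Ising models by Wang [12]. We give a proof because our exponent is not quadratic.

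**Lemma 6.** *There is an absolute $c_0>0$ with the following property. Let $Q\propto e^U$. Put $J_{ij}(s)=\partial_i\partial_jU(s)$ for $i\ne j$, $J_{ii}=0$, and $b_{ij}=\max_s|J_{ij}(s)|$. Suppose that every $J(s)$ has largest eigenvalue at most 1, and that $\max_i\sum_jb_{ij}^2\le c_0$. Then*

$$
\mathrm{Var}_Q\varphi\le2\,\mathcal E_Q(\varphi),\qquad
0\le\log\sum_se^{U(s)}-\max_q\big[\mathrm E_{Q_q}U+\mathrm{Ent}(q)\big]\le\sum_{i,j}b_{ij}^2 .
$$

*Proof.* Let $\pi_i=Q(s_i=1\mid s_{-i})$, $v_i=\pi_i(1-\pi_i)$ and $\mathcal L_i\varphi=(s_i-\pi_i)\partial_i\varphi$. The $\mathcal L_i$ are orthogonal projections, and $\mathcal L=\sum_i\mathcal L_i$ has quadratic form $\mathcal E_Q$.

Condition on all spins except $i,j$, and write $J=J_{ij}$. On this square, $v_i$ and $v_j$ vary by factors $1+O(J)$. Let $v$ be any one value of $v_iv_j$. Consider

$$
\Theta=\mathrm E\big[\mathcal L_i\varphi\,\mathcal L_j\varphi+Jv_iv_j\,\partial_i\varphi\,\partial_j\varphi\big].
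$$

The weight of $\partial_i\varphi\,\partial_j\varphi$ at each of the four points is $v[(-1)^{s_i+s_j}+O(J)]$. These weights sum to $O(J^2)v$, because

$$
\mathrm E(s_i-\pi_i)(s_j-\pi_j)=-(\partial_i\pi_j)\,\mathrm Ev_i=-Jv\,(1+O(J)).
$$

Write $\partial_i\varphi=\alpha+\chi s_j$ and $\partial_j\varphi=\alpha'+\chi s_i$. For small $J$,

$$
\Theta/v\ge\tfrac34\chi^2-C|J\chi|(|\alpha|+|\alpha'|)-CJ^2|\alpha\alpha'|\ge\tfrac12\chi^2-CJ^2(\alpha^2+\alpha'^2).
$$

At every point $\alpha^2\le2(\partial_i\varphi)^2+2\chi^2$, and likewise for $\alpha'$. Therefore

$$
\Theta\ge-CJ^2\,\mathrm E[v_i(\partial_i\varphi)^2+v_j(\partial_j\varphi)^2].
$$

Average and sum over $i\ne j$. Using the eigenvalue bound and $v_i\le\frac14$, we get

$$
\mathrm E(\mathcal L\varphi)^2\ge(1-\tfrac14-Cc_0)\,\mathcal E_Q(\varphi).
$$

For small $c_0$, every nonzero eigenvalue of $\mathcal L$ is thus at least $\frac12$. This is the first claim.

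The lower bound in the second claim is the Gibbs variational principle. For the upper bound take $q=\mathrm E_Qs$. The entropy of $Q$ is at most $\mathrm{Ent}(q)$. Replacing the spins one at a time by independent ones gives

$$
\mathrm E_QU-\mathrm E_{Q_q}U=\sum_i\mathrm{Cov}_Q(\pi_i,\psi_i),
$$

where $\psi_i(s_1,\dots,s_{i-1})$ is $\partial_iU$ averaged over independent later spins. Both $\pi_i$ and $\psi_i$ change by at most $b_{ij}$ when $s_j$ flips. By the first claim, each has variance at most $\sum_jb_{ij}^2$, and Cauchy–Schwarz finishes the proof. ∎

We now decompose the model using an auxiliary Gaussian variable, as is done for Ising models in [13, 14].

**Lemma 7.** *Under (8), the distribution $Q\propto e^{H+f}$ satisfies $\mathrm{Var}_Q\varphi\le N^C\mathcal E_Q(\varphi)$.*

*Proof.* By (6), the entries of $\nabla^2H$ are $O(1/N)$ and are $O(N^{-2})$-Lipschitz in each coordinate. Separating the terms in which a derivative falls on $x$ gives, for $y\in\mathbb R^N$,

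$$
y^\top\nabla^2H\,y\le C\sqrt N|\bar y|\,|y|+CN\big(\overline{y\,\eta'(x)}\big)^2 .
$$

Take a sufficiently fine fixed grid $z_1,\dots,z_M$ in $[0,1]$, and let

$$
X(y)=\big(\bar y,\ \overline{y\eta'(z_1)},\dots,\overline{y\eta'(z_M)}\big).
$$

Then $y^\top\nabla^2H\,y\le\frac12|y|^2+\kappa N|X(y)|^2$ for a constant $\kappa$.

For $\zeta\in\mathbb R^{M+1}$ define

$$
U_\zeta=H+f-\tfrac12\kappa N|\zeta-X|^2,\qquad Q^\zeta\propto e^{U_\zeta}.
$$

The matrix $J(s)$ of $U_\zeta$ differs from its Hessian by $O(1/N)$ in operator norm. Its largest eigenvalue is therefore at most $\frac12+o(1)$. Moreover $b_{ij}\le C/N+|(\Lambda_f)_{ij}|$. By Lemma 4, Lemma 6 applies, with $\sum b_{ij}^2\le C$.

Since the diagonal second derivatives are $O(1/N)$, replacing one spin at a time by its mean gives $\mathrm E_{Q_q}U_\zeta=U_\zeta(q)+O(1)$. Hence

$$
\log\sum_se^{U_\zeta(s)}=V(\zeta)+O(1),\qquad V(\zeta)=\max_q\big[\mathcal F(q)-\tfrac12\kappa N|\zeta-X(q)|^2\big].
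$$

Fix a cube of bounded size containing the unit neighbourhood of $X([0,1]^N)$. Let $\mathcal Z$ be its grid of mesh $1/N$. The sum $\sum_{\zeta\in\mathcal Z}e^{-\kappa N|\zeta-X(s)|^2/2}$ is independent of $s$ up to a bounded factor. So $Q$ is within a bounded factor of a mixture

$$
\tilde Q=\sum_{\zeta\in\mathcal Z}\omega_\zeta Q^\zeta,\qquad\omega_\zeta\propto e^{V(\zeta)+O(1)} .
$$

Given $\zeta$, let $q$ attain $V(\zeta)$. Move straight from $\zeta$ to $X(q)$, and then follow the image under $X$ of the path in Lemma 5. Along this route $V\ge V(\zeta)-C$.

The function $V$ is $CN$-Lipschitz on the cube. We can therefore replace the route by a self-avoiding path of neighbouring grid points, all of weight at least $c\,\omega_\zeta$, ending at a fixed grid point $\zeta_*$.

For neighbouring $\zeta,\zeta'$, the density ratio of $Q^\zeta$ and $Q^{\zeta'}$ is bounded. Hence $(\mathrm E_{Q^\zeta}\varphi-\mathrm E_{Q^{\zeta'}}\varphi)^2\le C\,\mathrm{Var}_{Q^\zeta}\varphi$. Cauchy–Schwarz along the paths now gives

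$$
\mathrm{Var}_{\tilde Q}\varphi\le C|\mathcal Z|^2\sum_\zeta\omega_\zeta\mathrm{Var}_{Q^\zeta}\varphi\le C|\mathcal Z|^2\sum_\zeta\omega_\zeta\mathcal E_{Q^\zeta}(\varphi)\le C|\mathcal Z|^2\mathcal E_{\tilde Q}(\varphi).
$$

The last step is the law of total variance, applied given $s_{-i}$.

The variance and each term of $\mathcal E$ are minima of expected squares. A bounded change of density therefore changes them by bounded factors. Since $|\mathcal Z|\le CN^{M+1}$, the lemma follows. ∎

An inequality $\mathrm{Var}_Q\le\tau\,\mathcal E_Q$ implies $t_{\rm mix}\le\lceil N\tau\log(4/\min Q)\rceil$ [16, ch. 12].

**Proof of Theorem 3(b, c).** We may assume $\gamma\le0.05$. Let $\vartheta=(\mu,\Lambda)$, let $\vartheta_0$ be the multipliers of $P_0$, and put $\mathcal K(\vartheta)=\mathrm{KL}(P\|P_\vartheta)$. This function is convex, and $\mathcal K(\vartheta_0)\le CN^{-4\gamma}$. Consider

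$$
\mathcal S=\{\vartheta:\mathcal K(\vartheta)\le N^{-2\gamma}\},
$$

which contains the fitted multipliers.

By (4), every model in $\mathcal S$ is $P_0e^f$ with $f$ satisfying (8). By Lemma 3 it is within a bounded factor of the distribution in Lemma 7. Its smallest probability is at least $e^{-CN}$. Thus *every* model in $\mathcal S$ has $t_{\rm mix}\le N^C$.

Lemma 4 also gives $|\vartheta-\vartheta_0|\le\sqrt N$ on $\mathcal S$. Perturbing the target moments by $\xi$ changes the objective to $\mathcal K(\vartheta)-\xi\cdot(\vartheta-\vartheta_0)$. If $|\xi|\le1/N$, this is at least $N^{-2\gamma}-N^{-1/2}>\mathcal K(\vartheta_0)$ on the boundary of $\mathcal S$. Its minimizer therefore exists and lies in $\mathcal S$. This proves (b).

The gradient of $\mathcal K$ is the moment error, and its Hessian has norm at most $N^2$. Inside $\mathcal S$, polynomially many independent Glauber runs estimate the gradient to within $\epsilon/4$, with exponentially small failure probability.

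Stop if the estimate has norm at most $3\epsilon/4$. Otherwise subtract $N^{-2}$ times the estimate from $\vartheta$. Each such step decreases $\mathcal K$ by at least $c\epsilon^2/N^2$. The iterates thus remain in $\mathcal S$ and stop after $O(N^2/\epsilon^2)$ steps. This proves (c). ∎

### 4.6 Lower bounds for arbitrary circuits

The following observation uses the nonnegativity of the weights. Let $z$ be uniform on an interval of fixed length, at a fixed distance from the ends of $I$. Let $s^-\le s^+$ be random states whose laws, given $z$, are product distributions with means within $Ch$ of $p(z)$. Say that an inhibitory neuron *switches* if it is above threshold at $s^+$ but not at $s^-$. For small $h$,

$$
\Pr(\text{some neuron switches})\le CKh.\tag{11}
$$

To see this, let $\alpha_k(z)=Q_z(w_k\cdot s>\theta_k)$, a nondecreasing function with values in $[0,1]$. Since $p_i'\ge c$, stochastic domination bounds the switching probability of neuron $k$ by $\mathrm E[\alpha_k(z+C'h)-\alpha_k(z-C'h)]\le Ch$.

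If no neuron switches, $\log P'$ is a quadratic polynomial with couplings $\Lambda$ on the whole subcube between $s^-$ and $s^+$.

**Proof of Theorem 2(a).** We compare second differences at two levels of the input. Let $z_0<z_1$ trisect $I$, and put

$$
b_i=p_i'(z_0),\qquad\Gamma(z)=G(z)\big(\overline{b\,\eta'(z)}\big)^2 .
$$

Then $\Gamma(z_0)=F(z_0)$. By Cauchy–Schwarz and the assumptions on the rates,

$$
\Gamma(z_1)\le F(z_0)\max_i\frac{D_i(z_0)}{D_i(z_1)}\le(1-c)F(z_0).
$$

There are thus intervals $I_0,I_1$ of fixed length around $z_0,z_1$ on which the values of $\Gamma$ are separated by a constant.

Let $h=h_0/K$, with $h_0$ a small constant. Form disjoint random sets $A_1,A_2$ by assigning neuron $i$ to each with probability $hb_i$, independently over $i$.

For $k=0,1$, draw $y_k$ uniformly from $I_k$ and a state from $Q_{y_k}$. Overwrite $A_1$ with all zeros or all ones, and likewise $A_2$. This gives two squares of four states. Given $y_k$, each state of square $k$ has a product law with means within $Ch$ of $p(y_k)$. By Pinsker's inequality, that law is within $C\sqrt Nh\le Ch_0$ of $Q_{y_k}$ in total variation.

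With probability at least $1-Ch_0-o(1)$, the following all hold:

- no inhibitory neuron switches in either square, by (11);
- the states of square $k$ are typical for $y_k$;
- $\sum_{i\in A_j}\eta_i'(y_k)=(1+o(1))\,Nh\,\overline{b\eta'(y_k)}$ for all $j,k$, by Chebyshev's inequality.

The mixed second difference of $\log P'$ then equals $\sum_{i\in A_1,j\in A_2}\Lambda_{ij}$ on both squares. On the other hand, $\ell(y_k;s)$ and $g(y_k;s)$ are affine in $s$. By Lemma 1, the mixed second difference of $\log P$ on square $k$ is

$$
Nh^2\big(\Gamma(y_k)+o(1)\big)+O(N^{-0.4}).
$$

As $K\le N^{0.55}$, these two values differ by at least $cNh^2$. So at least one of the eight states lies in the set $\mathcal B=\{|\log(P/P')|\ge cNh^2/8\}$.

Each state lies in $\mathcal B$ with probability at most $CP(\mathcal B)+Ch_0$. For small $h_0$ this forces $P(\mathcal B)\ge c$. Therefore $\mathrm E_P|\log(P/P')|\ge cN/K^2$, and (4) completes the proof. ∎

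**Proof of Theorem 2(b).** We may assume $K\le N^{1/3}$. Let $h=h_0/(K+1)$, let $z$ be uniform on $I_0$, and put

$$
q^t=p(z)+\tfrac t2\,[p(z+h)-p(z)],\qquad t=0,1,2,3 .
$$

With independent uniform variables $U_i$, set $s_i^t=\mathbf 1\{U_i\le q_i^t\}$. Let $\mathcal A$ be the event that no neuron switches between $s^0$ and $s^3$. By (11), $\Pr(\mathcal A)\ge\frac12$ for small $h_0$.

Write $\Delta^3a=a_3-3a_2+3a_1-a_0$. Given $(z,s^0,s^3)$, the free coordinates of $s^t$ are independent with mean $t/3$. On $\mathcal A$, the conditional mean of $\log P'(s^t)$ is therefore quadratic in $t$, and its third difference vanishes.

Now consider

$$
Y=-\Delta^3\,\mathrm E[\log Q_{q^t}(s^t)\mid z,s^0,s^3].
$$

Given $z$, this is a sum of $N$ independent terms of size $O(h^2)$. Its mean is $\Delta^3\mathrm{Ent}(q^t)\ge cNh^3$, because the binary entropy has third derivative $(1-2p)/[p(1-p)]^2\ge c$ on the relevant range. Hence

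$$
\mathrm E[Y\mid\mathcal A]\ge cNh^3-C\sqrt Nh^2\ge c'Nh^3 .
$$

The numbers $a_t=\mathrm E[\log(P'/Q_{q^t})(s^t)\mid\mathcal A]$ thus satisfy $\Delta^3a\ge c'Nh^3$. Jensen's inequality gives $a_1,a_3\le\log2$.

For $t=0,2$, the point $q^t$ lies on the curve $p(I)$. Since $\log Q_y(s)$ is $CN$-Lipschitz in $y$, we have $Q_{q^t}\le CN\,P$. Also, the law of $s^t$ given $\mathcal A$ is at most $CP$. Hence

$$
-a_t\le\log(CN)+C\,\mathrm E_P|\log(P/P')|\qquad(t=0,2).
$$

Combining these bounds with (4) proves the claim. ∎

### 4.7 The reduced model

**Proof of Theorem 1.** Let $\sigma^2=\rho m(1-m)$. For small $\delta$ we have $\sigma^2<(m-\delta)(1-\delta-m)$. Some density on $[\delta,1-\delta]$ with quadratic logarithm then has mean $m$ and variance $\sigma^2$. The data are thus the moments of a homogeneous common-input population, and the fit exists. For a uniform circuit the fit is exchangeable, by uniqueness.

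(a) Since $\mathrm{Var}\,\bar s\ge\sigma^2$ and $|\bar s-m|\le1$, the positive and negative parts of $\bar s-m$ each have mean at least $\sigma^2/2$. Hence there is probability at least $\sigma^2/4$ on each side of the interval $[m-\sigma^2/4,\,m+\sigma^2/4]$. The claim is now trivial for $K>\sqrt N$, so assume $K\le\sqrt N$.

Inside that interval, choose two fixed subintervals on which the values of $1/[x(1-x)]$ are separated by a constant. For $n=\lfloor cN/(K+1)\rfloor$, each contains three levels $(S-n)/N$, $S/N$, $(S+n)/N$ with no inhibitory threshold between them.

On such a triple, the second difference of the log-probability of $S$ is $\Lambda n^2$ plus that of $\log\binom NS$. It therefore equals

$$
\Lambda n^2-\frac{n^2}N\Big[\frac1{x(1-x)}+O(1/N)\Big]
$$

for some $x$ in the subinterval.

The two second differences differ by at least $cn^2/N$. All six log-probabilities are nonpositive, so one of them is at most $-c'n^2/N$. Call that level $S_0$.

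The dynamics changes $S$ by at most one per step, so the stationary flow out of either side of $S_0$ is at most $P_*(S=S_0)$. The bottleneck inequality [16, ch. 7] gives the bound on $t_{\rm mix}$.

(b) Use the uniform circuit of Lemma 3, and put $t=1+N/(K+1)^2$. Then $P_*=P_0e^f$, where $f$ is a quadratic polynomial in $\bar s$. The proof of Theorem 3(a) and (4) give $\mathrm E_P|f|\le Ct$.

Under $P$, the law of $\bar s$ converges to a law with a density. Equivalence of norms on quadratics therefore gives $\max|f|\le Ct$. So $P_*$ is within a factor $e^{Ct}$ of $P_H$. Lemma 7 with $f=0$, together with the comparison of densities at the end of its proof, gives $t_{\rm mix}\le N^Ce^{Ct}$. ∎
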